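# A PINSKER THEOREM FOR GENERAL INDIRECT OBSERVATIONS, WITH APPLICATION TO CENSORED LIFETIMES

Claude

*Autonomous unpublished manuscript*

Sharp minimax constants for density estimation from censored, biased and other indirect data have been found one model at a time. This paper treats an arbitrary observation mechanism, which is known to the statistician and may be chosen sequentially from a family. The loss is quadratic, and the densities form an ellipsoid that is compact in the uniform norm relative to a pivot. For Sobolev classes this means effective smoothness above 1/2.

A sample mean estimator under a nonsequential design is always minimax within a factor depending only on the class. It is asymptotically sharp minimax whenever a two-point modulus of continuity is negligible relative to the risk, and the risk is then given by a variational formula. Sharp adaptation to smoothness holds under a polynomial ill-posedness condition.

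For bivariate right censoring, with positive probability of complete follow-up and densities bounded away from zero, a continuous censoring distribution may be unknown. For classes of unequal mixed smoothness the constant is computed. In contrast to the anisotropic Sobolev case, censored pairs can reduce it by an arbitrarily large factor.

*MSC2020 subject classifications:* Primary 62G07, 62C20; secondary 62N02.
*Keywords and phrases:* Adaptation, coefficient of difficulty, inverse problem, sequential design, sharp minimax.

**1. Introduction.** When a sample from a density $f$ is observed directly, each Fourier coefficient of $f$ is estimated by a sample mean. Shrinking these means by suitable constants gives a density estimator that is again a sample mean. Its mean integrated squared error (MISE) over a Sobolev ellipsoid is asymptotically minimax, constant included. This is the theorem of Pinsker (1980), in the form given by Efromovich and Pinsker (1982).

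Lifetimes are seldom observed directly, and the theorem has been established anew for several kinds of indirect data. Efromovich (2001) treats right censoring and Efromovich (2004) biased sampling. Our starting point is Efromovich (2022), where lifetimes $(X,Y)$ are censored by an independent pair $(C,D)$ with survival function $S$, and one observes

$$Z=(X',Y',\Delta,\Gamma):=(X\wedge C,\ Y\wedge D,\ 1\{X\le C\},\ 1\{Y\le D\}). \tag{1.1}$$

That paper shows that, for shrinking anisotropic Sobolev classes, censoring enters the sharp constant through a coefficient of difficulty proportional to $\int f/S$. It also shows that an oracle who knows $S$ needs only the uncensored pairs.

These results use bases in which the Fisher information and the ellipsoid are both nearly diagonal. Such bases must be found for each model, and in general there is no reason for them to exist. Three questions remain. Is a sample mean sharp minimax for a general mechanism? What replaces the coefficient of difficulty? Are censored pairs always dispensable?

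Earlier general results are of two kinds. For one linear functional, affine estimators are minimax within a constant factor and the risk is governed by a modulus of continuity; see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and, for arbitrary Markov kernels, Polyanskiy and Wu (2019). For a whole parameter in a linear model with additive noise, Pilz (1986) identifies the linear minimax risk with a Bayes risk. Juditsky and Nemirovski (2018) prove near-minimaxity of linear estimators in Gaussian noise. The closest work is Pathak, Wainwright and Xiao (2024), who use a trace functional like (2.2) below to determine the minimax risk of regression over an ellipsoid within an absolute factor. General lower bounds based on local asymptotic normality go back to Golubev (1991).

Here the noise is not additive, its law depends on the unknown density, and the exact constant is sought. Two observations make this possible. First, the second moment of a statistic is linear in the density. Hence the average risk of a sample mean can be bounded through the mean and covariance of the prior alone. Second, after finitely many linear functionals are revealed, a Gaussian prior can be fitted inside the class. Each revealed functional costs at most the squared modulus of continuity. Neither step needs a basis or an inversion formula.

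Section 2 gives the lower bound, and Section 3 a sample mean oracle-estimator that attains it. Section 4 treats adaptation. Section 5 returns to model (1.1), and Section 6 contains the proofs. The mechanism is assumed known except in Theorem 4, and the pivot at the center of the class is known throughout. The estimators are defined through a minimax problem whose numerical solution is not discussed.

We now introduce the notation. Hidden variables $T_1,\dots,T_n$ are independent with density $f$ relative to a $\sigma$-finite measure $\mu$. A *mechanism* is a Markov kernel $K_u(t,dz)$, indexed by $u\in\mathcal U$. All spaces are standard Borel, and $K$ is jointly measurable in $(u,t)$. At step $l$ the statistician selects $U_l$, using earlier data and independent randomization, and observes $Z_l\sim K_{U_l}(T_l,\cdot)$. The selection rule is a *design*. It is *static* if the $U_l$ are independent with a common law $\nu$. For a single mechanism we drop $u$ and $\nu$.

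Fix a pivotal density $f_0$ and set $|h|_*:=\sup_t|h(t)|/f_0(t)$, with $0/0=0$. Let $\mathcal H$ be a separable Hilbert space of functions with $\int h\,d\mu=0$. We consider densities $f=f_0+g$ with

$$g\in\mathcal G:=\{g\in\mathcal D:\ \|g\|_{\mathcal H}\le1\}. \tag{1.2}$$

The estimand is $Lg$, where $L$ is a linear map from $\mathcal H$ to a separable Hilbert space $E$. The loss is the squared norm of $E$. The embedding into $L_2(\mu)$ gives the MISE, and other choices give marginal densities or derivatives.

**Assumption 1.** *The unit ball of $\mathcal H$ is totally bounded in $|\cdot|_*$, and $L$ is compact. The set $\mathcal D\subset\mathcal H$ is closed and convex, and for some $\rho\in(0,1]$,*
$$\{g\in\mathcal H:|g|_*\le\rho\}\subset\mathcal D\subset\{g\in\mathcal H:g\ge-f_0\}.$$

The largest $\mathcal D$ gives all densities in an ellipsoid. The smallest, with $\rho\to0$, gives a shrinking local class. Define the widths

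$$\delta_N:=\inf_{\mathcal H'}\ \sup\{|h|_*:\ h\in\mathcal H',\ \|h\|_{\mathcal H}\le1\},$$

where $\mathcal H'$ runs over closed subspaces of codimension at most $N$. Compactness gives $\delta_0<\infty$ and $\delta_N\to0$.

A cosine ellipsoid $\sum a_i\theta_i^2\le Q$ has the required compactness if $\sum1/a_i<\infty$ and $f_0$ is bounded below on the domain of the cosines. For the anisotropic ellipsoids of Efromovich (2022), this covers every pair of smoothness orders except $(1,1)$.

Using a jointly measurable regular conditional distribution under $f_0$, put

$$\ell_h(u,z):=\mathbb E_0\{h(T)/f_0(T)\mid U=u,Z=z\}.$$

Then $\ell_h$ is linear in $h$, $|\ell_h|\le|h|_*$ and $\mathbb E_0\{\ell_h\mid U\}=0$. The likelihood ratio of one observation under $f_0+g$ is $1+\ell_g\ge0$. For $g$ in $\mathcal G^\circ:=\{tg':g'\in\mathcal G,\ 0\le t<1\}$, the Fisher information is the bounded operator on $\mathcal H$ with quadratic form

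$$I_{g,\nu}[h]:=\langle I_{g,\nu}h,h\rangle_{\mathcal H}:=\mathbb E_{0,\nu}\{\ell_h^2/(1+\ell_g)\}. \tag{1.3}$$

For bounded nonnegative operators $\Sigma$ and $M$, set

$$\Omega(\Sigma,M):=\Sigma^{1/2}(\mathrm{Id}+\Sigma^{1/2}M\Sigma^{1/2})^{-1}\Sigma^{1/2},\qquad \Phi(\Sigma,M):=\operatorname{tr}L\,\Omega(\Sigma,M)L^*. \tag{1.4}$$

For invertible $\Sigma$ we have $\Omega=(\Sigma^{-1}+M)^{-1}$. For $\Sigma$ of finite trace, $\Phi$ is the Bayes risk of estimating $Lh$ when $h\sim N(0,\Sigma)$ and $M^{1/2}h$ is observed in white noise.

Finally, $q:=\lceil\ln(n+20)\rceil$, and $c,c'$ denote generic positive constants.

**2. Sharp minimax oracle's lower bound.** The oracle knows the mechanisms and the class, and may use any sequential design and any estimator. Its minimax risk is

$$R_n:=\inf_{\text{design},\,\hat\theta}\ \sup_{g\in\mathcal G}\mathbb E_g\|\hat\theta-Lg\|^2. \tag{2.1}$$

We compare it with the *Pinsker value*

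$$V_n:=\sup\Big\{\inf_\nu\Phi(\Sigma,nI_{g,\nu}):\ g\in\mathcal G^\circ,\ \Sigma\ge0,\ \|g\|_{\mathcal H}^2+\operatorname{tr}\Sigma\le1\Big\}. \tag{2.2}$$

In (2.2) nature divides the ellipsoid's budget between a center $g$, which determines the information, and fluctuations with covariance $\Sigma$. The error of the comparison is measured by the modulus

$$\omega_n^2:=\inf_\nu\sup_{g\in\mathcal G^\circ}\sup\{\|Lh\|^2:\ \|h\|_{\mathcal H}^2+nI_{g,\nu}[h]\le1\}. \tag{2.3}$$

The innermost supremum equals $\|L(\mathrm{Id}+nI_{g,\nu})^{-1}L^*\|$. When $f_0+g+h$ is a density, $I_{g,\nu}[h]$ is the chi-squared divergence between the laws of an observation under $g+h$ and under $g$. Thus $\omega_n$ is the scale of Le Cam's two-point argument, and $V_n/\omega_n^2$ acts as an effective dimension.

**Theorem 1 (Oracle's lower bound).** *Let Assumption 1 hold. Let $0<\varepsilon\le1/6$, and let $N\ge9\varepsilon^{-4}$ be an integer with $\delta_N<\varepsilon\rho$. Then, for every family of mechanisms and every $n$,*

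$$R_n\ge(1-6\varepsilon)V_n-(2N+1)\varepsilon^{-1}\omega_n^2 \tag{2.4}$$

*and*

$$R_n\ge\min(1,\rho/\delta_0)^2\,V_n/1100. \tag{2.5}$$

The constants do not depend on the mechanisms, the loss or the sample size. In particular, the mechanisms and the loss may change with $n$.

**3. Sharp minimax oracle-estimator.** For $g\in\mathcal G^\circ$, define the score $s_g(u,z)\in\mathcal H$ by $\langle s_g,h\rangle_{\mathcal H}=\ell_h/(1+\ell_g)$. A *score rule* is specified by a static design $\nu$, a point $\bar g\in\mathcal G$, a number $t\in(0,1)$, and an operator $\Sigma\ge0$ with $\operatorname{tr}\Sigma\le1$. Write $I:=I_{t\bar g,\nu}$ and $\Omega:=\Omega(\Sigma,nI)$. The rule estimates $Lg$ by the sample mean of the bounded function

$$\psi:=L\big[\bar g+n\Omega\{s_{t\bar g}-(1-t)I\bar g\}\big]. \tag{3.1}$$

Finitely many score rules $(\nu_i,\psi_i)$, with weights $p_i>0$ summing to one, are combined into the static design $\nu=\sum_ip_i\nu_i$ and the oracle-estimator

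$$\tilde\theta:=\frac1n\sum_{l=1}^n\sum_ip_i\frac{d\nu_i}{d\nu}(U_l)\,\psi_i(U_l,Z_l). \tag{3.2}$$

This is the sample mean of a fixed function of one observation.

**Theorem 2 (Oracle's upper bound).** *Let Assumption 1 hold. For every family of mechanisms, every $n$ and every $\varepsilon>0$, some estimator (3.2) satisfies*
$$\sup_{g\in\mathcal G}\mathbb E_g\|\tilde\theta-Lg\|^2\le V_n+\varepsilon.$$

Together, Theorems 1 and 2 give the main conclusion.

**Corollary 1 (Pinsker theorem for indirect observations).** *Fix a class satisfying Assumption 1. For every $n$, sample means under static designs are minimax within a factor depending only on the class. If*

$$\omega_n^2=o(V_n), \tag{3.3}$$

*then $R_n=(1+o(1))V_n$, and sample means under static designs attain this risk.*

Under (3.3), therefore, neither nonlinear estimation nor sequential design improves the constant. Condition (3.3) compares only orders of magnitude, so crude information bounds suffice to check it.

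To give two such checks, let $\varphi_i$, $i\in\{0,1,\dots\}^k$, be the cosine basis on $[0,1]^k$. For $h=\sum_{i\ne0}\theta_i\varphi_i$, put $\|h\|_{(m)}^2:=\sum(1+\pi^2|i|^2)^m\theta_i^2$.

**Corollary 2.** *Fix a class satisfying Assumption 1. Let $\mu$ be finite, let $f_0$ be bounded away from zero and infinity, and let the loss be the MISE. Then (3.3) holds in each of the following cases.*

*(i) The image of $\mathcal H$ in $L_2(\mu)$ is infinite-dimensional, and $I_{0,\nu}[h]\ge c\|h\|_2^2$ on $\mathcal H$ for some static design $\nu$.*

*(ii) There is a single mechanism on $[0,1]^k$, $\mu$ is Lebesgue measure, and $\mathcal H$ is the Sobolev space with $\|h\|^2_{\mathcal H}=\|h\|^2_{(m)}/Q$, $m>k/2$. For some $0\le\alpha'\le\alpha<\alpha'+k/2$, all bounded $h$ with zero integral, and all $i\ne0$,*

$$I_0[h]\ge c\|h\|_{(-\alpha)}^2,\qquad I_0[\varphi_i]\le c'|i|^{-2\alpha'}. \tag{3.4}$$

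*In case (ii), $V_n/\omega_n^2$ grows at least as a positive power of $n$.*

**Remark 1.** Consider interval censoring on $[0,1]$ with two inspection times independent of $T$. Suppose they have a bounded joint density, and the sum of their marginal densities is bounded below. They need not be separated. Retaining one inspection at a time gives $I_0[h]\ge c\int_0^1(\int_0^xh)^2dx$. An interval of length $x$ contributes at most $c\min(x,i^{-2}/x)$ to $I_0[\varphi_i]$, so $I_0[\varphi_i]\le c\,i^{-2}\ln(i+1)$. Hence (3.4) holds with $\alpha=1$ and $\alpha'=3/4$, and sample means are sharp minimax.

**4. Data-driven estimation.** Now fix a single mechanism and suppose that the class is unknown. Let $\mathcal G_1,\dots,\mathcal G_q$ be candidate classes, and let $\mathcal E_1\subset\dots\subset\mathcal E_q$ be nested envelope classes. All have the form (1.2) and satisfy Assumption 1, with a common pivot and a common map $L$. Put $A:=\sup_{g\in\mathcal E_q}\|Lg\|$ and assume $A>0$.

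The estimator combines three known devices: linear aggregation (Nemirovski 2000; Rigollet and Tsybakov 2007), the median of means, and intersection of confidence intervals (Lepski 1990; Goldenshluger and Nemirovski 1997). Theorem 2 supplies their inputs for an arbitrary mechanism.

Reserve $32q$ batches of $n_0:=\lfloor n/(32q^2)\rfloor$ observations each. From the remaining $n'$ observations, compute oracle-estimators $\tilde\theta_j$ with risk at most $V_{n'}(\mathcal G_j)+A^2n^{-2}$ on $\mathcal G_j$. Let $\mathcal B$ be the Gram–Schmidt basis of their linear span.

For each $e\in\mathcal B$ and each $i$, apply Theorem 2 to the functional $\langle Lg,e\rangle$ on $\mathcal E_i$, with sample size $n_0$ and $\varepsilon=\omega_{n_0}^2(\mathcal E_i)$. Evaluate the resulting sample mean on every batch. Let $\Theta_i$ be the closed interval centered at the median of these values, with half-length $3\omega_{n_0}(\mathcal E_i)$.

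Take the smallest $i$ for which $\Theta_i\cap\dots\cap\Theta_q$ is nonempty. Let $\hat\theta_e$ be the midpoint of that intersection, truncated to $[-A,A]$, and set

$$\hat\theta:=\sum_{e\in\mathcal B}\hat\theta_e\,e. \tag{4.1}$$

**Theorem 3 (Data-driven estimator).** *In this setting, if $n\ge32q^2$ and $\mathcal G_j\subset\mathcal E_i$, then, with an absolute constant $c$,*

$$\sup_{g\in\mathcal G_j}\mathbb E_g\|\hat\theta-Lg\|^2\le\frac{V_n(\mathcal G_j)}{1-1/q}+cq^3\omega_n^2(\mathcal E_i)+cA^2n^{-2}. \tag{4.2}$$

**Corollary 3.** *Let $f_0$ be bounded away from zero and infinity on $[0,1]^k$, and let a known mechanism satisfy (3.4) with $0\le\alpha'\le\alpha<\alpha'+k/2$. Then one estimator is sharp minimax for the MISE over every class*
$$\Big\{g:\ \int g=0,\ g\ge-f_0,\ \|g\|_{(m)}^2\le Q\Big\}$$
*with integer $m>k/2$ and $Q>0$.*

**5. Censored lifetimes.** We return to (1.1). Rescale the rectangle of interest to the unit square, and stop all four times at 1. Let $\mu_1$ be Lebesgue measure on $[0,1]$ plus a unit atom at 1, and let $\mu:=\mu_1\times\mu_1$. On $[0,1)^2$, the density $f$ is the ordinary joint density. Its values on the upper edges describe the mass beyond the square. Put $S(x,y):=\mathbb P(C\ge x,D\ge y)$.

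**Assumption 2.** *The pairs $(X,Y)$ and $(C,D)$ are independent, $S(1,1)>0$, and $f_0$ is bounded away from zero and infinity on $[0,1]^2$.*

The uncensored pairs alone give $I_0[h]\ge c\|h\|_2^2$. By Corollary 2, $V_n$ is therefore the sharp minimax MISE for every class satisfying Assumption 1 that is infinite-dimensional in $L_2(\mu)$. The next theorem removes the knowledge of $S$ and of the class.

**Theorem 4 (Unknown censoring and smoothness).** *Let $L$ be a bounded operator from $L_2(\mu)$ to $E$. Let $\mathcal G_1,\mathcal G_2,\dots$ be classes satisfying Assumption 1, with a common pivot, each consisting of densities uniformly bounded away from zero. There is an estimator $\hat\theta$, depending on neither $j$ nor $S$, such that under Assumption 2, for every $j$ and every continuous $S$,*

$$\sup_{g\in\mathcal G_j}\mathbb E_{g,S}\|\hat\theta-Lg\|^2\le(1+O(1/q))V_n(\mathcal G_j,S)+O(q^2/n). \tag{5.1}$$

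*It is sharp minimax on every $\mathcal G_j$ for which $nV_n(\mathcal G_j,S)/q^2\to\infty$.*

We next evaluate $V_n$ in a case where the information need not commute with the ellipsoid, even at high frequencies. Let $r>m\ge1$ be integers and $b_j:=1+(\pi j)^{2r}$. Let $\mathcal H$ consist of the functions that vanish on the upper edges and equal $\sum_{(i,j)\ne(0,0)}\theta_{ij}\varphi_i(x)\varphi_j(y)$ on $[0,1)^2$, with

$$\|h\|_{\mathcal H}^2:=Q^{-1}\sum(1+(\pi i)^{2m})\,b_j\,\theta_{ij}^2. \tag{5.2}$$

This is a class of mixed smoothness: the weights of the two coordinates are multiplied, whereas in the anisotropic class they are added.

For $x\in[0,1)$, define an operator $J_x$ on $L_2[0,1]$ by its quadratic form

$$J_x[v]:=\int_0^1\frac{S(x,y)}{f(x,y)}v^2(y)\,dy+\mathbb E\Bigg\{\frac{1\{C\ge x,D<1\}\big(\int_D^1v\big)^2}{\int_{(D,1]}f(x,y)\,\mu_1(dy)}\Bigg\}. \tag{5.3}$$

The first term comes from uncensored pairs, and the second from pairs in which only $Y$ is censored. Let $B\varphi_j:=b_j\varphi_j$, and set

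$$\Psi(J,\lambda):=\sup\{\operatorname{tr}\Omega(\Sigma,J)-\lambda\operatorname{tr}B\Sigma:\ \Sigma\ge0,\ \operatorname{tr}B\Sigma<\infty\}.$$

The coefficient of difficulty is

$$d(f):=\frac{(m+1)(2m+1)}{2m^2}\int_0^1\!\int_0^\infty\Psi(J_x,\xi^{2m})\,d\xi\,dx. \tag{5.4}$$

Let $d_0(f)\ge d(f)$ be the same quantity with the second term of (5.3) deleted. Put $\gamma:=2m/(2m+1)$, and let
$$P:=[Q(2m+1)]^{1-\gamma}\Big[\frac m{\pi(m+1)}\Big]^\gamma$$
be the univariate Pinsker constant.

**Theorem 5 (Censored pairs change the constant).** *Let Assumption 2 hold. Suppose that $S(x,0)$ is continuous, and that $f_0(x,y)$ is uniformly continuous in $x\in[0,1)$, uniformly in $y\in[0,1]$. Consider the MISE and the space (5.2).*

*(a) For every fixed $\mathcal D$ allowed by Assumption 1,*
$$n^\gamma R_n\to P\sup_{g\in\mathcal G^\circ}(1-\|g\|_{\mathcal H}^2)^{1-\gamma}\,d(f_0+g)^\gamma.$$

*(b) For the shrinking class with $\mathcal D=\{|g|_*\le1/q\}$, we have $n^\gamma R_n\to P\,d(f_0)^\gamma$.*

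*(c) If only uncensored pairs are recorded, then (a) and (b) hold with $d_0$ in place of $d$. The inequality $d<d_0$ is strict if, for some $x>0$, the measure $\mathbb P(C\ge x,D\in\cdot)$ charges every subinterval of $(0,1)$.*

**Example.** Let $f_0\equiv1/4$ and $C\equiv1$. Let $D=1$ with probability $p$, and $D=0$ otherwise. Then $J_x[v]=4p\|v\|_2^2+2(1-p)(\int v)^2$ is diagonal in the cosine basis. With $\sigma:=\sum_{j\ge1}b_j^{-1/(2m)}$, formula (6.7) below gives

$$d(f_0)=\frac1{2(1+p)}+\frac\sigma{4p},\qquad d_0(f_0)=\frac{1+\sigma}{4p}.$$

For the shrinking class, discarding censored pairs multiplies the required sample size by $d_0/d$. As $p\to0$, this ratio tends to $1+1/\sigma$. The limit exceeds 7 for $(m,r)=(1,2)$, because then $\sigma<1/6$. It tends to infinity as $r\to\infty$ with $m$ fixed.

The reason is that most of the risk for (5.2) comes from high frequencies in $x$ and low frequencies in $y$. A pair with $X$ observed and $Y$ censored is informative about those frequencies.

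**6. Proofs.** We begin with properties of $\Omega$.

**Lemma 1.** *Let $\Sigma,\Sigma',M,M'$ be bounded nonnegative operators, and put $\Omega=\Omega(\Sigma,M)$ and $\Omega'=\Omega(\Sigma',M)$.*

*(a) $\Omega=(\mathrm{Id}-\Omega M)\Sigma(\mathrm{Id}-M\Omega)+\Omega M\Omega$, and $\Omega$ is concave in $\Sigma$.*

*(b) If $a>0$, $\Sigma'\ge a\Sigma$ and $M'\le M/a$, then $\Omega(\Sigma',M')\ge a\Omega$. In particular, $\Omega\le(\mathrm{Id}+M)^{-1}$ when $\Sigma\le\mathrm{Id}$.*

*(c) $\Omega-\Omega'=(\mathrm{Id}-\Omega M)(\Sigma-\Sigma')(\mathrm{Id}-M\Omega')$.*

**Proof of Lemma 1.** Definition (1.4) gives $\Omega=\Sigma(\mathrm{Id}-M\Omega)=(\mathrm{Id}-\Omega M)\Sigma$. The identities in (a) and (c) follow by substitution. The same relation shows that $w=\Omega v$ is a stationary point of the convex expression in

$$\langle\Omega v,v\rangle=\min_w\{\langle\Sigma(v-Mw),v-Mw\rangle+\langle Mw,w\rangle\},$$

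and the identity in (a) gives the value. Thus $\Omega$ is increasing and concave in $\Sigma$. By (1.4) it is decreasing in $M$, and $\Omega(a\Sigma,M/a)=a\Omega$. This proves (b). ∎

We record two consequences. For $n'\le n$,

$$V_{n'}\le(n/n')V_n,\qquad\omega_{n'}^2\le(n/n')\omega_n^2. \tag{6.1}$$

Also, enlarging the radius in (1.2) from 1 to $t>1$ multiplies $V_n$ by at most $t^2$. To see this, map $(g,\Sigma)$ to $(g/t,\Sigma/t^2)$ and use $I_{g/t,\nu}\le tI_{g,\nu}$.

The next lemma is a van Trees argument; see Gill and Levit (1995). Belitser and Levit (1995) used that inequality for Pinsker's bound. Barnes, Han and Özgür (2020) used it for sequentially chosen channels.

**Lemma 2.** *Let $g\in\mathcal G^\circ$, $0<\varepsilon\le1/2$ and $b>0$. Let $\Sigma\ge0$ have finite rank and $\|\Sigma\|\le\varepsilon^2b^2$. Suppose that every $h$ in the range of $\Sigma$ with $\|h\|_{\mathcal H}\le(\operatorname{tr}\Sigma)^{1/2}+3b$ satisfies $(1-\varepsilon)g+h\in\mathcal G$ and $|h|_*\le\varepsilon$. Then*

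$$R_n\ge a\inf_\nu\Phi(\Sigma,nI_{g,\nu}),\qquad a:=\frac{1-\varepsilon^2}{(1+2\varepsilon)^2}\ge1-4\varepsilon.$$

**Proof of Lemma 2.** We first construct a prior. Let $\phi$ be the standard normal density on the range of $\Sigma$, and put $\zeta(x):=\|\Sigma^{1/2}x\|_{\mathcal H}$. This function is $\varepsilon b$-Lipschitz. Under $\phi$ its mean is at most $(\operatorname{tr}\Sigma)^{1/2}$, and by the Gaussian Poincaré inequality its variance is at most $\varepsilon^2b^2$.

Choose a smooth $\chi_0$ with values in $[0,1]$ and $|\chi_0'|\le1/b$, equal to one up to $(\operatorname{tr}\Sigma)^{1/2}+b$ and to zero from $(\operatorname{tr}\Sigma)^{1/2}+3b$ on. Put $\chi:=\chi_0\circ\zeta$. Then $\|\nabla\chi\|\le\varepsilon$, and Chebyshev's inequality gives $\int\chi^2\phi\ge1-\varepsilon^2$.

The prior density $\pi:=\chi^2\phi/\int\chi^2\phi$ is smooth and compactly supported. For every direction $w$,

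$$\int(\partial_w\ln\pi)^2\pi=\frac{\int(2\partial_w\chi-\langle x,w\rangle\chi)^2\phi}{\int\chi^2\phi}\le a^{-1}\|w\|^2. \tag{6.2}$$

On the support of $\pi$, the function $g_x:=(1-\varepsilon)g+\Sigma^{1/2}x$ belongs to $\mathcal G$, and

$$1+\ell_{g_x}=(1-\varepsilon)(1+\ell_g)+\varepsilon+\ell_{\Sigma^{1/2}x}\ge(1-\varepsilon)(1+\ell_g). \tag{6.3}$$

Now fix a design. The likelihood ratio of the whole record is $\Lambda_x=\prod_l(1+\ell_{g_x}(U_l,Z_l))$, because the selection probabilities cancel. It is a polynomial in $x$, bounded and bounded away from zero on the support of $\pi$.

Given $x$, the summands of $\partial_w\ln\Lambda_x$ are martingale differences. Let $\nu$ be the law of $U_l$, averaged over $l$ and over the prior. Then (6.3) gives
$$\mathbb E(\partial_w\ln\Lambda_x)^2\le(1-\varepsilon)^{-1}nI_{g,\nu}[\Sigma^{1/2}w].$$
This score has conditional mean zero, and $1-\varepsilon\ge a$. Together with (6.2), this yields

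$$\mathbb E\{\partial_w\ln(\pi\Lambda_x)\}^2\le a^{-1}\langle Fw,w\rangle,\qquad F:=\mathrm{Id}+n\Sigma^{1/2}I_{g,\nu}\Sigma^{1/2}.$$

Let $\hat\theta$ have finite maximal risk. For $e\in E$, put $v:=\Sigma^{1/2}L^*e$. Integration by parts in $x$ gives
$$\mathbb E\{\langle\hat\theta-Lg_x,e\rangle\,\partial_w\ln(\pi\Lambda_x)\}=\langle v,w\rangle.$$
With $w=F^{-1}v$, the Cauchy–Schwarz inequality gives $\mathbb E\langle\hat\theta-Lg_x,e\rangle^2\ge a\langle F^{-1}v,v\rangle$. Summing over an orthonormal basis of $E$ completes the proof. ∎

**Proof of Theorem 1.** Fix a pair $(g,\Sigma)$ feasible in (2.2). The norms $\|I_{g,\nu}\|$ are bounded uniformly in $\nu$. By Lemma 1(c), $\Phi(\Sigma,nI_{g,\nu})$ is therefore continuous in $\Sigma$ for the trace norm, uniformly in $\nu$. So we may assume that $\Sigma$ has finite rank.

Let $\mathcal H_1$ be the intersection of three closed subspaces:

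- a subspace of codimension at most $N$ on which $|h|_*\le\varepsilon\rho\|h\|_{\mathcal H}$;
- the orthogonal complement of the $N$ leading eigenvectors of $\Sigma$, or of its range if the rank is smaller;
- the orthogonal complement of $g$.

Let $\Pi$ be the orthogonal projection onto $\{x:\Sigma^{1/2}x\in\mathcal H_1\}$, and put $\Sigma':=\Sigma^{1/2}\Pi\Sigma^{1/2}$. Then $0\le\Sigma'\le\Sigma$, the rank of $\Sigma-\Sigma'$ is at most $2N+1$, and the range of $\Sigma'$ lies in $\mathcal H_1$. Since $\operatorname{tr}\Sigma\le1$, we have $\langle\Sigma h,h\rangle\le\|h\|_{\mathcal H}^2/N$ on $\mathcal H_1$. Hence $\|\Sigma'\|\le1/N\le\varepsilon^4/9$.

We apply Lemma 2 to $(1-\varepsilon)^2\Sigma'$ with $b=\varepsilon/3$. To check its condition, let $h\in\mathcal H_1$ satisfy $\|h\|_{\mathcal H}\le(1-\varepsilon)(\operatorname{tr}\Sigma)^{1/2}+\varepsilon\le1$. Then $|h|_*\le\varepsilon\rho$, so $h/\varepsilon\in\mathcal D$ and, by convexity, $(1-\varepsilon)g+h\in\mathcal D$. Since $h\perp g$, the triangle inequality in the plane gives

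$$\|(1-\varepsilon)g+h\|_{\mathcal H}\le(1-\varepsilon)(\|g\|_{\mathcal H}^2+\operatorname{tr}\Sigma)^{1/2}+\varepsilon\le1.$$

Thus $(1-\varepsilon)g+h\in\mathcal G$, and Lemma 2 applies.

Fix a static design $\nu_0$, and let $\omega_n^2(\nu_0)$ be the double supremum in (2.3) at $\nu_0$. For any $\nu$, put $\nu':=(1-\varepsilon)\nu+\varepsilon\nu_0$ and $M:=nI_{g,\nu'}$. Since $nI_{g,\nu}\le M/(1-\varepsilon)^2$, Lemmas 2 and 1(b) give

$$R_n\ge(1-4\varepsilon)(1-\varepsilon)^2\inf_\nu\Phi(\Sigma',M)\ge(1-6\varepsilon)\inf_\nu\Phi(\Sigma',M).$$

By Lemma 1, the operator $L\{\Omega(\Sigma,M)-\Omega(\Sigma',M)\}L^*$ is nonnegative and has rank at most $2N+1$. Its norm is at most
$$\|L(\mathrm{Id}+M)^{-1}L^*\|\le\varepsilon^{-1}\omega_n^2(\nu_0),$$
because $\mathrm{Id}+M\ge\varepsilon(\mathrm{Id}+nI_{g,\nu_0})$. Therefore
$$\Phi(\Sigma',M)\ge\Phi(\Sigma,M)-(2N+1)\varepsilon^{-1}\omega_n^2(\nu_0).$$
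Taking the supremum over $(g,\Sigma)$ and the infimum over $\nu_0$ proves (2.4).

For (2.5), put $t:=\min(1,\rho/\delta_0)/14$. Apply Lemma 2 to $t^2\Sigma$ with $\varepsilon=1/2$ and $b=2t$. If $\|h\|_{\mathcal H}\le7t$, then $2h\in\mathcal G$ and $|h|_*\le1/2$, so the condition holds. Here $a=3/16$, and Lemma 1(b) gives $R_n\ge3t^2V_n/16$. This implies (2.5). ∎

**Proof of Theorem 2.** Consider a score rule, and write $M=nI$ and $s=s_{t\bar g}$. The likelihood ratio is affine and $\mathbb E_0\ell_h=0$, so

$$\mathbb E_gs=I(g-t\bar g)\qquad\text{for all }g\in\mathcal G. \tag{6.4}$$

The bias of the rule is thus $-L(\mathrm{Id}-\Omega M)(g-\bar g)$, and its risk is at most

$$\varrho(g):=\|L(\mathrm{Id}-\Omega M)(g-\bar g)\|^2+n\,\mathbb E_g\|L\Omega s\|^2. \tag{6.5}$$

The set $\mathcal G$ is weakly compact and metrizable. The function $\varrho$ is weakly continuous on it, since $L$ is compact and the last term is continuous and affine in $g$.

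Let $\pi$ be a prior on $\mathcal G$, with mean $\bar g$ and covariance $\Sigma$. Then $\bar g\in\mathcal G$ and $\|\bar g\|_{\mathcal H}^2+\operatorname{tr}\Sigma\le1$. Use the score rule with these $\bar g$ and $\Sigma$, and with arbitrary $t$ and $\nu$.

The average of the last term in (6.5) equals its value at $\bar g$. Since $1+\ell_{\bar g}\le(1+\ell_{t\bar g})/t$, this value is at most $t^{-1}\operatorname{tr}L\Omega M\Omega L^*$. Lemma 1(a) now gives

$$\int\varrho\,d\pi\le t^{-1}\Phi(\Sigma,nI_{t\bar g,\nu}).$$

Minimizing over $\nu$ and letting $t\to1$, we find that the infimum of $\int\varrho\,d\pi$ over score rules is at most $V_n$.

We use the following case of the minimax theorem of Fan (1953). If a payoff on a product of convex sets is affine in each argument, and continuous in a maximizing argument that ranges over a compact Hausdorff set, then infimum and maximum may be interchanged. Applied to finite mixtures of score rules and to priors, it gives a mixture with

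$$\sup_{g\in\mathcal G}\sum_ip_i\varrho_i(g)\le V_n+\varepsilon. \tag{6.6}$$

Finally, the risk of the sample mean of any $\psi$ equals
$$(1-n^{-1})\|\mathbb E_g\psi-Lg\|^2+n^{-1}\mathbb E_g\|\psi-Lg\|^2.$$
The weights $p_i\,d\nu_i/d\nu$ in (3.2) sum to one. By Jensen's inequality, each of the two terms for (3.2) is at most the $p_i$-average of the corresponding terms for $(\nu_i,\psi_i)$. Hence the risk of (3.2) is bounded by (6.6). ∎

Corollary 1 follows from Theorem 2, (2.5) and (2.4), letting first $n\to\infty$ and then $\varepsilon\to0$ in (2.4).

**Proof of Corollary 2.** Let $h_i\in\mathcal H$ be finitely many $L_2$-orthonormal functions, and let $\tau^2\sum\|h_i\|_{\mathcal H}^2\le1$. Give them independent $N(0,\tau^2)$ coefficients. In the Gaussian problem described after (1.4), revealing the other coefficients can only reduce the risk for a given one. Hence

$$V_n\ge\sum_i\big(\tau^{-2}+n\sup_\nu I_{0,\nu}[h_i]\big)^{-1}.$$

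We also have $I_{g,\nu}\ge I_{0,\nu}/(1+\delta_0)$ for all $g\in\mathcal G^\circ$.

In case (i), the last inequality gives $\omega_n^2\le c/n$. Jensen's inequality gives $I_{0,\nu}[h]\le\int h^2/f_0\,d\mu$. Using arbitrarily many $h_i$, we get $nV_n\to\infty$.

In case (ii), Hölder's inequality
$$\|h\|_2\le\|h\|_{(m)}^{\alpha/(m+\alpha)}\|h\|_{(-\alpha)}^{m/(m+\alpha)}$$
gives $\omega_n^2\le cn^{-2m/(2m+2\alpha)}$. For the lower bound take the $\varphi_i$ with $N<|i|\le2N$, where $N\asymp n^{1/(2m+2\alpha'+k)}$, and $\tau^2=cN^{-2m-k}$. This gives $V_n\ge c'n^{-2m/(2m+2\alpha'+k)}$. Since $2\alpha<2\alpha'+k$, the assertion follows. ∎

**Proof of Theorem 3.** Within the allowed slack, the $\tilde\theta_j$ may be rounded to a countable dense subset of $E$. Then $e$ takes countably many values, and all choices are measurable. By orthogonality,

$$\|\hat\theta-Lg\|^2\le\|\tilde\theta_j-Lg\|^2+\sum_{e\in\mathcal B}(\hat\theta_e-\langle Lg,e\rangle)^2.$$

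Since $n'\ge n(1-1/q)$, relation (6.1) bounds the expectation of the first term.

Now condition on $\mathcal B$. By Lemma 1(b), the Pinsker value of the functional $\langle Lg,e\rangle$ on $\mathcal E_{i'}$, at sample size $n_0$, is at most $\omega_{n_0}^2(\mathcal E_{i'})$. For $i'\ge i$ we have $g\in\mathcal E_{i'}$. A batch mean therefore errs by more than $3\omega_{n_0}(\mathcal E_{i'})$ with probability at most $2/9$. By Hoeffding's inequality, $\Theta_{i'}$ misses $\langle Lg,e\rangle$ with probability at most $e^{-4q}\le n^{-4}$.

If none of $\Theta_i,\dots,\Theta_q$ misses it, the selected intersection lies in $\Theta_i$, and the error is at most $6\omega_{n_0}(\mathcal E_i)$. Otherwise the error is at most $2A$. Finally, $\mathcal B$ has at most $q$ elements, and $\omega_{n_0}^2\le64q^2\omega_n^2$ by (6.1). This proves (4.2). ∎

**Proof of Corollary 3.** Enumerate the classes with rational $Q$, and use the first $q$ as candidates. Let $m_0$ be the least integer above $k/2$. Let $\mathcal E_i$ be the class of order $m_0+q-i$ with $Q=q$, so that $A^2\le q$.

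For large $n$, a fixed class with rational $Q$ is a candidate and lies in the envelope of the same order. By the proof of Corollary 2, the squared modulus of that envelope is at most a power of $q$ times $n^{-2m/(2m+2\alpha)}$. The remainder in (4.2) is therefore $o(V_n)$, and Corollary 1 gives sharp minimaxity. Irrational $Q$ is handled by the remark on radii after (6.1). ∎

For Theorem 4 we need to know how the information depends on $S$. Let $\bar h(z)$ be the integral of $h$ over the lifetimes compatible with the observation $z$. That is, uncensored coordinates are held fixed, and a coordinate censored at $x<1$ is integrated over $(x,1]$ against $\mu_1$. Then $\ell_h=\bar h/\bar f_0$, so the scores do not depend on $S$.

**Lemma 3.** *Let $f$ and $f'$ be densities with values in a fixed compact subinterval of $(0,\infty)$. Put $G_S[h]:=\mathbb E_{f',S}\{\bar h(Z)/\bar f(Z)\}^2$. Then, for all survival functions $S$ and $S'$,*

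$$|G_S[h]-G_{S'}[h]|\le c\|S-S'\|_\infty\|h\|_2^2,\qquad G_S[h]\ge c'S(1,1)\|h\|_2^2.$$

**Proof of Lemma 3.** Put $w:=\bar h^2\bar f'/\bar f^2$, and split $G_S[h]$ according to $(\Delta,\Gamma)$. The uncensored part is $\int wS\,d\mu$, for which both bounds are immediate.

Because $\mu_1$ has an atom at 1, $\bar f$ is bounded below. Hence $\bar f'/\bar f^2$ is bounded, together with its first and mixed derivatives in the censored coordinates.

The part with $(\Delta,\Gamma)=(1,0)$ is the $\mu_1(dx)$-integral of

$$w(x,0)\,\mathbb P(C\ge x,D<1)+\int_0^1\partial_yw(x,y)\,\mathbb P(C\ge x,\ y\le D<1)\,dy.$$

Each probability is a difference of two values of $S$. The product rule gives
$$|w(x,0)|+\int_0^1|\partial_yw|\,dy\le c\Big(\int|h(x,\cdot)|\,d\mu_1\Big)^2.$$
This proves the first bound for that part. The case $(0,1)$ is symmetric.

For $(0,0)$, express $w$ through $w(0,0)$ and the integrals of $\partial_xw(x,0)$, $\partial_yw(0,y)$ and $\partial_x\partial_yw$. After taking expectations, these are multiplied by probabilities $\mathbb P(x\le C<1,\ y\le D<1)$, each a signed sum of four values of $S$. We have
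$$|\bar h|\le\|h\|_1,\quad|\partial_x\bar h|\le\int|h(x,\cdot)|\,d\mu_1,\quad|\partial_y\bar h|\le\int|h(\cdot,y)|\,d\mu_1,\quad\partial_x\partial_y\bar h=h.$$
So $|w(0,0)|$ and the $L_1$-norms of the three derivatives are at most $c\|h\|_1^2\le c'\|h\|_2^2$. ∎

**Proof of Theorem 4.** Split the data into parts of sizes $n_1$, $n'$ and $n_1$, where $n_1:=\lfloor n/q\rfloor$. Constants below may depend on $j$ and $S$, but not on $g\in\mathcal G_j$.

*Estimation of $S$.* We use integration along a path, as in Efromovich (2022). Let $H(x,y):=\mathbb P(X'\ge x,Y'\ge y)$, which is bounded below on the square. Integrating the gradient of $-\ln\mathbb P(X\ge x,Y\ge y)$ from $(0,0)$ to $(x,0)$ and then to $(x,y)$ gives

$$S(x,y)=H(x,y)\exp\mathbb E\Big\{\frac{\Delta1\{X'<x\}}{H(X',0)}+\frac{\Gamma1\{X'\ge x,Y'<y\}}{H(x,Y')}\Big\}.$$

Let $\tilde S$ be the empirical version based on the first part, with $0/0=0$. Let $\kappa$ be the largest error of the empirical measure over all rectangles for $(X',Y')$ and all values of $(\Delta,\Gamma)$. The multivariate exponential inequality of Kiefer (1961) gives $\mathbb P(\kappa>t)\le c\exp(-c'n_1t^2)$.

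Suppose that $\kappa$ is below a sufficiently small constant. Replacing the empirical $H$ by $H$ in the denominators then changes the exponent by $O(\kappa)$. The functions $1/H(\cdot,0)$ and $1/H(x,\cdot)$ are bounded and monotone, so the remaining empirical errors are also $O(\kappa)$. Hence $\|\tilde S-S\|_\infty\le c\kappa$.

Fix a countable uniformly dense set of continuous survival functions. Choose $\hat S$ in it to minimize $\|\hat S-\tilde S\|_\infty$ up to $1/n$. Since $\|\hat S-S\|_\infty\le1$, we have $\|\hat S-S\|_\infty\le c\kappa+1/n$ in all cases. Thus $\mathbb E\|\hat S-S\|_\infty^2=O(q/n)$. The event $\mathcal A:=\{\|\hat S-S\|_\infty\le S(1,1)/2\}$ fails with probability at most $c\exp(-c'n_1)$.

*Candidates.* For $j\le q$, take a mixture satisfying (6.6) for the class $\mathcal G_j$, the mechanism $\hat S$, the sample size $n'$ and $\varepsilon=1/n$. Apply it to the second part of the data and project the result onto the compact convex set $L\mathcal G_j$. Call this estimator $\tilde\theta_j$. The projection does not increase the loss and keeps it bounded.

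Condition on the first part, work on $\mathcal A$, and put $\eta:=c\|\hat S-S\|_\infty$. Lemma 3 gives $|G_S-G_{\hat S}|\le\eta G_{\hat S}$. Taking $f'=f$, the true and estimated information forms satisfy $|I[h]-\hat I[h]|\le\eta\hat I[h]$. By Lemma 1(b),
$$V_{n'}(\mathcal G_j,\hat S)\le(1+\eta)V_{n'}(\mathcal G_j,S).$$

Consider one score rule of the mixture. When the data follow $S$ instead of $\hat S$, the last term of (6.5) grows by a factor of at most $1+\eta$. By (6.4), the mean changes by $n'L\hat\Omega(I-\hat I)(g-t\bar g)$. By polarization, the inner product of this change with a unit vector $e$ is at most

$$\eta\,\hat I[g-t\bar g]^{1/2}\,\hat I[n'\hat\Omega L^*e]^{1/2}.$$

The first form is bounded, since the densities are bounded below. By Lemma 1(a,b), the second is at most $n'\omega_{n'}^2(\mathcal G_j,\hat S)$, which is bounded on $\mathcal A$. So the mean changes by at most $c\eta$.

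Jensen's and Minkowski's inequalities now bound the conditional risk of $\tilde\theta_j$ by
$$\big[(1+\eta)\{V_{n'}(\mathcal G_j,S)+1/n\}^{1/2}+c\eta\big]^2.$$
Use $(a+b)^2\le(1+1/q)a^2+(1+q)b^2$, take expectations, and apply (6.1). This shows that $\tilde\theta_j$ satisfies (5.1).

*Aggregation.* Use (4.1), with $\mathcal B$ an orthonormal basis of the span of the $\tilde\theta_j$. For $e\in\mathcal B$, let $v_e\in L_2(\mu)$ represent the functional $h\mapsto\langle Lh,e\rangle$. Let $\hat\theta_e$ be the mean, over the third part, of

$$\frac{\Delta\Gamma\,v_e(X',Y')}{\max(\hat S(X',Y'),1/q)}-\int v_ef_0\,d\mu.$$

On $\mathcal A$ and for large $n$, its conditional variance is $O(1/n_1)$ and its conditional bias is $O(\|\hat S-S\|_\infty)$. Off $\mathcal A$, its conditional mean squared error is $O(q^2)$. The at most $q$ coefficients therefore add $O(q^2/n)$ to the risk, and (5.1) follows.

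Since $\omega_n^2=O(1/n)$, the last assertion follows from Corollary 1. ∎

**Proof of Theorem 5.** The tails of $\sum[(1+(\pi i)^{2m})b_j]^{-1}$ decay polynomially. Hence Assumption 1 holds, and $\delta_N$ decays as a power of $N$. Also $\omega_n^2=O(1/n)$. For fixed $\varepsilon$, the remainder in (2.4) is thus $O(q^c/n)=o(n^{-\gamma})$, even when $\rho=1/q$. It suffices to evaluate $V_n$.

Fix $g\in\mathcal G^\circ$, and put $f:=f_0+g$ and $Q':=Q(1-\|g\|_{\mathcal H}^2)>0$. Let $W_n(g)$ be the supremum over $\Sigma$ in (2.2) for this $g$.

The operators $J_x$ are bounded above and below by positive multiples of the identity, and are uniformly norm-continuous in $x$. Given $\varepsilon>0$, split $[0,1)$ into $s$ equal intervals so that
$$(1-\varepsilon)J^k\le J_x\le(1+\varepsilon)J^k$$
on the $k$th interval, where $J^k$ is the value at its midpoint.

*Properties of $\Psi$.* Rescaling $\Sigma$ gives $\Psi(tJ,\lambda)=\Psi(J,\lambda)/t$. The function $\Psi$ is decreasing in $J$, and decreasing and convex in $\lambda$.

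If $J$ is diagonal in the cosine basis, estimating each coordinate from its own observation shows that diagonal $\Sigma$ suffice. Scalar maximization then gives

$$\Psi(J,\lambda)=\sum_jJ[\varphi_j]^{-1}\big(1-\sqrt{\lambda b_j}\big)_+^2,\qquad\int_0^\infty(1-\xi^m)_+^2\,d\xi=\frac{2m^2}{(m+1)(2m+1)}=:c_m. \tag{6.7}$$

Comparison with a multiple of the identity shows that $\Psi(J_x,\xi^{2m})\le c\,\xi^{-m/r}1\{\xi<1\}$. This is integrable because $r>m$. The reverse comparison shows that $d(f)>0$.

*A block-diagonal problem.* Let $0<a_i\sim(\pi si)^{2m}$ for $i\ge i_0$, and define

$$v_n:=\sup\Big\{\sum_{k,i}\operatorname{tr}\Omega(\Sigma_{ki},nJ^k):\ \sum_{k,i}a_i\operatorname{tr}B\Sigma_{ki}\le Q'\Big\}.$$

By Lemma 1(a), this finite value is concave and nondecreasing in $Q'$. Lagrange duality therefore gives

$$v_n=\inf_{\lambda>0}\Big\{\lambda Q'+n^{-1}\sum_{k,i}\Psi(J^k,\lambda a_i)\Big\}.$$

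Let $d^{(s)}$ be (5.4) with $J_x$ replaced by $J^k$ on the $k$th interval. Then $d^{(s)}=(1+O(\varepsilon))d(f)$. By dominated convergence,
$$\lambda^{1/(2m)}\sum_{k,i}\Psi(J^k,\lambda a_i)\to c_md^{(s)}/\pi\qquad\text{as }\lambda\to0.$$
Since $v_n\to0$, only values $\lambda\to0$ matter in the infimum. Minimizing gives

$$n^\gamma v_n\to P\,(Q'/Q)^{1-\gamma}(d^{(s)})^\gamma. \tag{6.8}$$

We compare $W_n(g)$ with two such problems by classical Dirichlet–Neumann bracketing. On the $k$th interval, diagonalize the form $\int\{w^2+(w^{(m)})^2\}$ relative to $L_2$ on two spaces. The first is the full Sobolev space, with eigenfunctions $w_{ki}$. The second is its subspace of functions with zero integral whose derivatives of order below $m$ vanish at both ends, with eigenfunctions $w'_{ki}$. Both spaces differ from the periodic Sobolev space by finitely many dimensions. By the min–max principle, both eigenvalue sequences are asymptotic to $(\pi si)^{2m}$.

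For $h\in\mathcal H$, the information is

$$I_g[h]=\int_0^1J_x[h(x,\cdot)]\,dx+I'[h], \tag{6.9}$$

where $I'\ge0$ is the contribution of observations with $\Delta=0$.

*Upper bound.* Expand $h=\sum w_{ki}(x)u_{ki}(y)$. With $a_i$ the eigenvalues of the first system,
$$Q\|h\|_{\mathcal H}^2=\sum a_i\langle Bu_{ki},u_{ki}\rangle,\qquad I_g[h]\ge(1-\varepsilon)\sum J^k[u_{ki}].$$
In the Gaussian problem, reduce the information to this lower bound, and estimate each $u_{ki}$ from its own block of observations. Both steps can only increase the Bayes risk. Hence $W_n(g)\le v_n/(1-\varepsilon)$.

*Lower bound.* Extend the $w'_{ki}$ by zero. If $\langle Bu,u\rangle<\infty$, then $w'_{ki}\otimes u\in\mathcal H$. Since $\bar f$ is bounded below,

$$I'[w'_{ki}\otimes u]\le c\|u\|_2^2\ \mathbb E\Big(\int_C^1w'_{ki}\Big)^2.$$

The last expectation tends to zero as $i\to\infty$, by Bessel's inequality and dominated convergence. So $I_g[w'_{ki}\otimes u]\le(1+2\varepsilon)J^k[u]$ for all $u$ and all $i\ge i_0$.

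Take $h=\sum_{k,\,i\ge i_0}w'_{ki}\otimes u_{ki}$ with independent Gaussian $u_{ki}$. When estimating one block, reveal all the others. This gives $W_n(g)\ge v_n/(1+2\varepsilon)$, now with the second eigenvalue sequence.

Using (6.8) and letting $\varepsilon\to0$, we obtain

$$n^\gamma W_n(g)\to P\,(1-\|g\|_{\mathcal H}^2)^{1-\gamma}d(f_0+g)^\gamma. \tag{6.10}$$

*Parts (a) and (b).* The lower bound in (a) follows from (6.10). For the upper bound, take $g_n$ with $W_n(g_n)\ge V_n-1/n$. Along any subsequence, extract a further one on which $g_n$ converges weakly to some $g\in\mathcal G$. By compactness, $|g_n-g|_*\to0$.

For fixed $t\in(0,1)$ and large $n$, we then have $I_{g_n}\ge tI_{tg}$ and $\|g_n\|_{\mathcal H}\ge\|tg\|_{\mathcal H}$. Hence $W_n(g_n)\le W_n(tg)/t$. Apply (6.10) and let $t\to1$.

In (b), $I_g\ge I_0/(1+1/q)$ throughout the class. Therefore $W_n(0)\le V_n\le(1+1/q)W_n(0)$, and (6.10) applies.

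*Part (c).* Let $J_x^0$ be the first term of (5.3). If censored pairs are replaced by a blank, then (6.9) holds with $J^0_x$ and
$$I'[h]=\Big(\int hS\,d\mu\Big)^2\Big/\Big(1-\int fS\,d\mu\Big),$$
this term being absent if censoring has probability zero. Bessel's inequality again shows that $I'[w'_{ki}\otimes u]\to0$ uniformly over $\|u\|_2\le1$. The preceding proof thus applies with $d_0$.

For strictness, fix $\lambda<1$. A small multiple of the projection onto $\varphi_0$ shows that $\Psi(J_x,\lambda)>0$. The objective defining $\Psi$ is at most $\Psi(J_x,\lambda/2)-(\lambda/2)\operatorname{tr}B\Sigma$, so $\operatorname{tr}B\Sigma$ is bounded along a maximizing sequence. Such sets of operators are compact in trace norm, and the objective is upper semicontinuous by Lemma 1(c). Hence there is a maximizer $\Sigma\ne0$.

Under the stated condition, for all small $x$ the form $J_x-J_x^0$ vanishes only at $v=0$. The operator
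$$(\mathrm{Id}+\Sigma^{1/2}J_x^0\Sigma^{1/2})^{-1}-(\mathrm{Id}+\Sigma^{1/2}J_x\Sigma^{1/2})^{-1}$$
is then nonnegative and nonzero, and it vanishes on the kernel of $\Sigma$. Consequently $\operatorname{tr}\Omega(\Sigma,J_x^0)>\operatorname{tr}\Omega(\Sigma,J_x)$, and so $\Psi(J_x^0,\lambda)>\Psi(J_x,\lambda)$. Integration gives $d_0>d$. ∎
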